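# The Power and Limits of Pricing for Linear and Integer Programs with Column-Dependent-Rows of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muter et al. (2013, 2018) solve linear programs (LPs) with column-dependent-rows by generating columns together with their linking constraints. They prove finite convergence and propose to use the resulting bounds in branch-and-price. We determine when such bounds are computable in polynomial time. In our setting, each group of linking constraints belongs to one set of boundedly many columns and follows one of finitely many fixed templates. The column variables lie in $[0,1]$ and have a polynomially bounded sum. For templates that link two columns, the LP is solvable in polynomial time with a pricing oracle, or is equivalent to #P, PSPACE-complete, or EXPTIME-complete. An explicit condition on the templates decides the case, and all hardness results hold with polynomial-time pricing. We then show that branch-and-price can often avoid this difficulty. Suppose that selecting columns together never lowers the cost or frees a resource, and that the oracle can price the missing columns given that specified generated columns are selected. Then a valid bound for the integer program, at least as strong as the full LP bound, is computable in polynomial time. This holds for any fixed number of linked columns, even when the LP itself is EXPTIME-complete. For all other templates, computing such a bound is NP-hard, again with polynomial-time pricing.

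**Keywords:** linear programming; column-dependent-rows; column-and-row generation; branch-and-price; pricing subproblem; computational complexity; quadratic set covering.

---

**1. Introduction.** Column generation has a general performance guarantee behind it: an LP with polynomially many rows is solvable in polynomial time whenever its pricing subproblem (PSP) is (Grötschel et al., 1988). The problems with column-dependent-rows, or CDR-problems, of Muter et al. (2013) fall outside this guarantee. In these problems, a set of columns brings its own auxiliary variables and linking constraints, so both dimensions of the LP are exponential. Muter et al. (2013) show how to price a column while its constraints are still absent. Muter et al. (2018) carry this idea into Benders decomposition by lifting the existing cuts as columns arrive. Both papers prove finite convergence, and the second names branch-and-price for integer CDR-problems as the goal of this line of work. Related schemes are studied by Frangioni and Gendron (2013), Sadykov and Vanderbeck (2013), Spliet (2024), and Angulo and Dey (2026). To our knowledge, this literature does not establish which linking structures admit polynomial-time algorithms.

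Two questions arise. When does efficient pricing suffice to solve the LP? And when does it suffice for branch-and-price, which only needs a number between the LP optimum and the integer optimum? We call such a number an *LP-strength bound*. We study both questions for linking constraints drawn from a fixed finite set of templates, each copy of which belongs to a single set of columns. The column variables lie in $[0,1]$, and their sum is polynomially bounded.

Theorem 4.2 answers the first question for templates on two columns. There are four cases, ranging from polynomial time to EXPTIME-completeness. In the last case no polynomial-time algorithm exists, unconditionally, although pricing is easy and the integer problem is in NP. Even the quadratic set covering LP, the running example of Muter et al. (2018), is #P-hard with nonnegative costs.

Theorems 3.1 and 4.1 answer the second question for templates on any fixed number of columns, and the boundary lies elsewhere. If no template rewards the joint selection of its columns, an LP-strength bound is computable in polynomial time. The oracle required is the PSP that arises when some generated columns are fixed to one and the others to zero. If some template does offer a reward, the task is NP-hard even with easy pricing. Thus, for a broad class of intractable LPs, a bound at least as good as the LP value is tractable.

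Several of our tools come from earlier work. Running the ellipsoid method with an inexact oracle is due to Karmarkar and Karp (1982); see also Carr and Vempala (2002). Carr et al. (2000) exploit a relaxation without solving it. Our argument over rounds resembles that of Clarkson (1995), and classifying problems by their constraint types follows Schaefer (1978). Succinct descriptions are known to raise complexity (Papadimitriou and Yannakakis, 1986), and succinct zero-sum games are EXPTIME-complete (Feigenbaum et al., 1995). Those hardness results neither fix the linking constraints nor require easy pricing. Our EXPTIME reduction uses geometrically decreasing capacities, as in Goldschlager et al. (1982).

**2. Motivation.** Let $K\subseteq\{0,1\}^n$ be the set of columns. The objective and the $m$ ordinary rows are collected in a vector $\omega=(\omega_0,\dots,\omega_m)$, which we call the *image* of a solution. The master problem is

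$$
\begin{array}{lll}
(\mathbf{MP})\quad\text{minimize} & \omega_0, &\\
\text{subject to} & \omega_j\le b_j, & j=1,\dots,m,\\
& \omega=\sum_{k\in K}x_k+\sum_{S\in\mathcal S}E_Sx_S, &\\
& x_k\in y_k\operatorname{conv}(A_k),\quad 0\le y_k\le 1, & k\in K,\\
& (y_S,x_S)\in P_S, & S\in\mathcal S.
\end{array}
$$

Here $A_k\subset\mathbb Z^{1+m}$ is a nonempty list of *modes* of column $k$. An ordinary column has one mode, while a tour that must be assigned to a day has one mode per day. Each *block* $S\in\mathcal S$ is an ordered tuple of at least two distinct columns. Its linking constraints define the polytope $P_S$, and the integer matrix $E_S$ gives the coefficients of its variables in the objective and the ordinary rows. A point satisfying the last two lines of $(\mathbf{MP})$ is *admissible*.

Row 1 is always $\sum_k y_k\le R$, where $R$ is a positive integer. The problem $(\mathbf{IP})$ is $(\mathbf{MP})$ with $y$ binary. We denote the optimal values by $z_{LP}$ and $z_{IP}$, with $+\infty$ for infeasibility. An LP-strength bound is any $\beta$ with $z_{LP}\le\beta\le z_{IP}$.

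**Example 2.1** *In the quadratic set covering problem (QSC), selecting two sets $k,l$ incurs a cross cost. It is charged to a variable $x_{kl}$ subject to*

$$\max\{0,\,y_k+y_l-1\}\le x_{kl}\le\min\{y_k,y_l\}.\tag{1}$$

*Consider two items. The first is covered by sets $h$ and $h'$, of costs 0 and 1. The second is covered by $N$ sets of cost 0, each having cross cost 2 with $h$. All other cross costs vanish. Then $z_{IP}=1$.*

*Suppose that $h$, $h'$ and $N'\ge1$ of the other sets have been generated, and put $s=1-y_h$. The restricted LP has cost at least*

$$s+2\sum_k(y_k-s)^+\ \ge\ s+2(1-N's)^+\ \ge\ 1/N',$$

*with equality at $s=y_{h'}=y_k=1/N'$. Hence $z_{LP}=1/N$, and every optimal solution uses all $N$ sets.*

Any method that generates an optimal LP solution explicitly therefore needs all $N$ columns, and $N$ may be exponential. Yet every additional column weakens the bound: the first restricted value already equals $z_{IP}$. What is missing is a proof that this value is a valid bound. It would be invalid if some absent set had no cross cost with $h$, and ordinary reduced costs cannot detect this. Pricing *given that $h$ is selected* does detect it. In general, there are exponentially many sets of generated columns on which one could condition. We show that a few chains of such sets suffice.

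**3. Proposed Methodology.** We first specify the input and the PSP. We then give a column-and-row generation routine for fixed prices of the ordinary rows, and finally embed it in a search over the prices.

**3.1 Notation and Previous Work.** Our blocks correspond to the minimal variable sets of Muter et al. (2013, 2018). Their assumptions say that the auxiliary variables of such a set appear in no other linking constraints, and that they vanish unless all its columns are used. We formalize this as follows.

A *template* of arity $r\ge2$ is a pair $(P,D)$, where $P\subseteq[0,1]^r\times\mathbb R^q_+$ is a rational polytope and $D\subseteq\mathbb R^q$ is a rational polyhedral cone, such that

$$\{x\mid(y,x)\in P\}=\{0\}\quad\text{whenever } y\in[0,1]^r \text{ has a zero coordinate.}\tag{2}$$

A block $S$ follows this template if $P_S=P$ and every row of $E_S$ lies in $D$. The cone expresses sign restrictions, such as nonnegative cross costs.

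We fix a finite set $\Gamma$ of templates and require every block to follow one of them. The *interaction functions* of $\Gamma$ are

$$g(y)=\min\{d^\top x\mid(y,x)\in P\},\qquad (P,D)\in\Gamma,\quad d\in D\text{ rational}.$$

They are convex and piecewise linear, and may take the value $+\infty$. We call $\Gamma$ *non-rewarding* if $g(\mathbf 1)\ge0$ for every interaction function. This includes hard conflicts, for which $g(\mathbf 1)=+\infty$.

An instance consists of the rational vector $b$, the number $R$ in unary, and Boolean circuits that recognize columns and blocks and output their data. A rational number or vector is *short* if its encoding length is bounded by a fixed polynomial in the instance size.

For rational prices $\pi\in\mathbb Q_+^{1+m}$ we use the notation in Table 1.

Table 1: Notation for fixed prices $\pi$.

| Symbol | Definition |
|---|---|
| $\bar c_k$ | the reduced cost $\min_{a\in A_k}\pi^\top a$ |
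| $g_S$ | the interaction function of block $S$ for $d=E_S^\top\pi$ |
| $f_S$ | the value $g_S(\mathbf 1)$ |
| $\mu_k(T)$ | $\bar c_k+\sum_{S:\,k\in S\subseteq T\cup\{k\}}f_S$, the reduced cost of $k$ when $T$ is selected |

**Pricing Subproblem.** Given $\pi$ and explicit sets $T\subseteq\bar K\subseteq K$, the oracle reports that $\bar K=K$ or returns a minimizer of

$$\min_{k\in K\setminus\bar K}\mu_k(T).\tag{PSP}$$

For $T=\emptyset$, this is ordinary pricing over the missing columns. The oracle never considers a block with two missing columns.

**3.2 Column-and-Row Generation for Fixed Prices.** For the rest of Section 3, let $\Gamma$ be non-rewarding, so that $f_S\ge0$. With the convention $\infty\cdot0=0$, define the convex function

$$F(y)=\sum_{k\in K}\bar c_ky_k+\sum_{S\in\mathcal S}f_S\,t_S(y),\qquad t_S(y)=\Big(\sum_{k\in S}y_k-|S|+1\Big)^+.$$

Let $F^*$ be the minimum of $F$ over the binary vectors with at most $R$ ones. We seek a sparse $y\in[0,1]^K$ with $F(y)\le F^*$. This point need not satisfy row 1, which is priced along with the other rows.

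Put $\varepsilon=1/(4R)$. Start from $\bar K=\emptyset$ and perform $R+1$ rounds of the following steps.

1. Compute a minimizer $y^0$ of $F$ over the vectors in $[0,1]^K$ that are supported on $\bar K$ and have sum at most $R$. Let $H=\{l\mid y^0_l>1/2\}$ and $h=|H|\le2R-1$.
2. For each $l\in H$, solve the same problem with $y_l=0$. Number the columns $l_1,\dots,l_h$ and the corresponding solutions $y^1,\dots,y^h$ so that $F(y^0)\le F(y^1)\le\dots\le F(y^h)$.
3. For $i=0,\dots,h$, let $T_i=\{l_{i+1},\dots,l_h\}$. By repeated calls to (PSP), find the $4R^2$ columns outside $\bar K$ with the smallest values of $\mu_k(T_i)$, or all columns outside $\bar K$ if there are fewer. Let $N_i$ consist of those found with $\mu_k(T_i)<0$. Record the candidate
$$\hat y^i=\bar y^i+\varepsilon\mathbf 1_{N_i},\qquad\text{where}\quad \bar y^i=\frac{y^0+\dots+y^i}{i+1}.$$
4. Add $N_0\cup\dots\cup N_h$ to $\bar K$.

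The routine returns the recorded candidate with the smallest value of $F$. It makes at most $8R^3(R+1)$ oracle calls and generates at most that many columns. Steps 1 and 2 are LPs of polynomial size because the arity is fixed. Their constraints do not depend on $\pi$. By taking vertex solutions, we ensure that the nonzero entries of all candidates are short, regardless of $\pi$.

The averaging in Step 3 moves every old column outside $T_i$ at least $\varepsilon$ away from one. New columns entering at level $\varepsilon$ then interact only with $T_i$.

**3.3 Convergence Analysis.** We show that every candidate extends to an admissible point, that some candidate is as good as every integer solution, and that such points can be combined to satisfy the ordinary rows.

**Lemma 3.1 (Extension of a Candidate)** *If $y\in[0,1]^K$ and $F(y)<\infty$, then $y$ extends to an admissible point with $\pi^\top\omega=F(y)$. For a candidate, this extension is computable in polynomial time and has a short image. Moreover, every feasible solution of $(\mathbf{IP})$ has an image $\omega^*$ with $\pi^\top\omega^*\ge F^*$.*

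PROOF. Set $x_k=y_ka_k$ for a mode $a_k$ attaining $\bar c_k$.

If $t_S(y)=0$, then $y_S$ is a convex combination of binary vectors other than $\mathbf 1$. By (2), we may set $x_S=0$.

If $t_S(y)>0$, then $f_S$ is finite. Choose a vertex $\tilde x$ of $\{x\mid(\mathbf 1,x)\in P_S\}$ attaining it, and set $x_S=t_S(y)\tilde x$. With $e_k$ denoting a unit vector,

$$(y_S,x_S)=t_S(y)\,(\mathbf 1,\tilde x)+\sum_{k\in S}(1-y_k)\,(\mathbf 1-e_k,0)$$

is a convex combination of points of $P_S$. The resulting image has price $F(y)$. For a candidate, it is a sum of polynomially many short vectors.

Finally, if $y$ is binary, then (2) forces $x_S=0$ unless $y_S=\mathbf 1$. Every admissible extension of $y$ therefore has price at least $F(y)$. □

**Lemma 3.2 (Dominance for Fixed Prices)** *The routine returns a point $\hat y$ with $F(\hat y)\le F^*$.*

PROOF. Let $z$ attain $F^*$, and let $Z$ be its support. The sets added in different rounds are disjoint, and $|Z|\le R$. Hence, in some round no $N_i$ meets $Z$. Fix this round, with $\bar K$ denoting the set at its start.

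Let $i$ be the largest index with $l_i\notin Z$, or $i=0$ if $H\subseteq Z$. Then $T_i\subseteq Z$. The indicator vector $z'$ of $Z\cap\bar K$ is feasible for the problem that defines $y^i$. By convexity and the ordering in Step 2,

$$F(\bar y^i)\le F(y^i)\le F(z').\tag{3}$$

Write $\mu_k=\mu_k(T_i)$. For $k\in Z\setminus\bar K$, the blocks counted in $\mu_k$ lie in $Z$ and have $k$ as their only member outside $\bar K$. Since all $f_S$ are nonnegative,

$$F(z')+\sum_{k\in Z\setminus\bar K}\mu_k\le F(z).\tag{4}$$

We next claim that $\hat y^i_l\le1-\varepsilon$ for every $l\notin T_i$. For $l\notin\bar K$, this follows from $\hat y^i_l\le\varepsilon$. For $l\in\bar K\setminus T_i$, at least one of $y^0_l,\dots,y^i_l$ is at most $1/2$. Hence $1-\hat y^i_l\ge1/(2(i+1))\ge\varepsilon$.

Consider a block $S$ containing some $k\in N_i$. Then

$$t_S(\hat y^i)=\Big(\varepsilon-\sum_{l\in S\setminus\{k\}}(1-\hat y^i_l)\Big)^+.$$

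This is at most $\varepsilon$, and by the claim it is zero unless $S\setminus\{k\}\subseteq T_i$. Blocks disjoint from $N_i$ contribute equally to $F(\hat y^i)$ and $F(\bar y^i)$. Therefore,

$$F(\hat y^i)\le F(\bar y^i)+\varepsilon\sum_{k\in N_i}\mu_k.\tag{5}$$

It remains to show that

$$\varepsilon\sum_{k\in N_i}\mu_k\le\sum_{k\in Z\setminus\bar K}\mu_k.\tag{6}$$

Recall that $Z\cap N_i=\emptyset$. If $|N_i|<4R^2$, then every column outside $\bar K\cup N_i$ has $\mu_k\ge0$, and (6) follows. Otherwise, let $\mu<0$ be the largest value of $\mu_k$ on $N_i$. The left side of (6) is at most $R\mu$. The right side has at most $R$ terms, each at least $\mu$, so it is at least $R\mu$.

Combining (3)–(6) gives $F(\hat y^i)\le F(z)$. □

We state the next lemma for both problems, since it is used again in Section 4.

**Lemma 3.3 (Recovery of the Ordinary Rows)** *Let $z^*$ be the value of either $(\mathbf{MP})$ or $(\mathbf{IP})$, and suppose that it is short or infinite. Suppose that, for every rational $\pi\ge0$, a routine returns an admissible point with a short image $\omega$ such that $\pi^\top\omega\le\pi^\top\omega^*$ for the image $\omega^*$ of every feasible solution of that problem. Then polynomially many calls and polynomial additional time suffice to establish $z^*=\infty$ or to find a feasible solution of $(\mathbf{MP})$ of cost at most $z^*$. This solution is a convex combination of at most $m+1$ returned points.*

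PROOF. Let $\Lambda$ be the list of images returned so far, and put

$$\beta(\Lambda)=\min\{\omega_0\mid\omega\in\operatorname{conv}\Lambda,\ \omega_j\le b_j,\ j=1,\dots,m\}.$$

A basic solution uses at most $m+1$ images. Hence there is a short integer $Q$, independent of $\Lambda$, such that $z^*$ and $\beta(\Lambda)$, when finite, have denominators and absolute values below $Q$.

For a short rational $\theta$, write $b^\theta=(\theta,b_1,\dots,b_m)$. Apply the central-cut ellipsoid method (Grötschel et al., 1988, Chapter 3) to

$$\Pi=\{\pi\in(0,1)^{1+m}\mid\pi^\top(\omega-b^\theta)>0\text{ for all }\omega\in\Lambda\}.$$

A center outside the open cube is cut off by a facet of the cube. At any other center, call the routine and add its image $\omega$ to $\Lambda$. If $\pi^\top(\omega-b^\theta)>0$, then $z^*>\theta$, and we stop. Otherwise, the new inequality excludes the center.

All inequalities are short, so $\Pi$ is empty or has volume at least $2^{-p}$ for a polynomially bounded $p$. Unless we stop, it is therefore empty after polynomially many steps. In that case $\operatorname{conv}\Lambda$ meets $b^\theta-\mathbb R_+^{1+m}$. Indeed, a strictly separating vector would be nonnegative, and could be perturbed and scaled into $\Pi$. Thus each run establishes $z^*>\theta$ or $\beta(\Lambda)\le\theta$.

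First take $\theta=Q$. If $z^*>Q$, then $z^*=\infty$. Otherwise, bisection on $[-Q,Q]$ gives $\theta_-<z^*$ and $\beta(\Lambda)\le\theta_+$ with $\theta_+-\theta_-<Q^{-2}$. The bound on the denominators implies $\beta(\Lambda)\le z^*$. □

**Theorem 3.1 (Polynomial-Time LP-Strength Bounds)** *Let $\Gamma$ be a finite non-rewarding set of templates. There is a deterministic algorithm that runs in time polynomial in the instance size, given an oracle for (PSP), and does one of the following:*

*(i) it reports correctly that $(\mathbf{IP})$ is infeasible;*

*(ii) it returns a feasible solution of $(\mathbf{MP})$ with at most $8(m+1)R^3(R+1)$ positive $y$-variables, whose cost $\beta$ satisfies $z_{LP}\le\beta\le z_{IP}$.*

PROOF. Fixing a binary $y$ with at most $R$ ones leaves an LP of polynomial size. Hence $z_{IP}$ is short or infinite. Lemmas 3.1 and 3.2 provide the routine required by Lemma 3.3. □

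The theorem applies at every node of a tree that branches on the $y$-variables. Each branching decision is an ordinary row involving one known column. The original oracle still suffices, since we can exclude the branching columns from (PSP) and evaluate them directly. If the returned $y$ is binary, the solution is optimal for the node. Otherwise, it supplies a fractional variable for branching. We obtain an exact branch-and-price method in which each node receives an LP-strength bound in time polynomial in the instance size and its depth. We make no claim about the size of the tree.

**4. Limits of Pricing.** We now prove that the non-rewarding condition is necessary, and then classify the LP itself.

**4.1 Instances with Easy Pricing.** Our hardness results should not depend on one particular PSP. The *type* of a column consists of its modes and, for each block containing it, the template, the matrix, and the position of the column. Two columns outside $\bar K$ are *twins* if they have the same type and their corresponding blocks contain the same members of $\bar K$ in the same positions.

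A family of instances is *transparent* if each instance has a known set $K_0$ of at most two columns with the following properties:

- The blocks of any column outside $K_0$ can be listed in polynomial time.
- For every $\bar K\supseteq K_0$, a subset of $K\setminus\bar K$ containing a twin of every missing column can be computed in time polynomial in the instance size and $|\bar K|$.

On a transparent family, (PSP) is solved in polynomial time by scanning these representatives and $K_0$. Once $K_0$ is generated, the same holds for the $y$-PSP and the row-generating PSP of Muter et al. (2018), with any explicit list of Benders cuts, because twins receive equal values. Their $x$-PSP involves only blocks inside $\bar K$ and is polynomial as well.

A *star* consists of a center column and its blocks, whose other members are distinct *leaves* lying in no further block.

**Lemma 4.1 (Padding)** *Suppose that every column lies in $O(1)$ blocks, which can be listed in polynomial time, and that the types outside $K_0$ belong to a given list of constant length. For each listed type, add $2^n$ disjoint stars whose centers have that type and whose leaves have listed types. The resulting family is transparent.*

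PROOF. Let $K'$ consist of $\bar K$ and all columns sharing a block with a member of $\bar K$. Then $|K'|=O(|\bar K|)$. If $|K'|<2^n$, return $K'\setminus\bar K$ and one center outside $K'$ of each type. Otherwise, the instance has $O(2^n)=O(|\bar K|)$ columns, and we list all missing ones. □

**Theorem 4.1 (Rewarding Templates)** *If $\Gamma$ is not non-rewarding, then computing an LP-strength bound is NP-hard, even on a transparent family with $m=1$ and constant $R$.*

PROOF. Choose a template of arity $r$ and an integer vector $d$ in its cone with $g(\mathbf 1)<0$. By (2), there is a positive integer $\kappa$ such that $d^\top x\ge-\kappa y_i$ for every $i$ at every vertex of $P$. Hence $g(y)\ge-\kappa y_i$ everywhere. Since $r\ge2$, we can choose a constant $R$ with $\kappa R+\binom Rr g(\mathbf 1)<0$.

Given a Boolean formula, create $R$ columns for each truth assignment. If the assignment is satisfying, place a block with cost vector $d$ on each $r$-subset of these columns. Add the stars of Lemma 4.1 for all types with at most $\binom{R-1}{r-1}$ such blocks. Every column has cost $\kappa$, and row 1 is the only ordinary row.

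If the formula is satisfiable, then $z_{IP}<0$. Otherwise, all blocks belong to stars, and each is paid for by one of its leaves. Thus $z_{LP}=0$. An LP-strength bound is therefore negative exactly when the formula is satisfiable. □

**4.2 Classification of the Master Problem.** From now on, all templates have arity two. Let $\mathrm{LP}(\Gamma)$ be the problem of deciding whether $z_{LP}\le\theta$, where the rational $\theta$ is part of the instance. Consider three successively weaker conditions, with neighborhoods taken in $[0,1]^2$:

**(C1)** Every interaction function vanishes on a neighborhood of the two axes.

**(C2)** Every interaction function vanishes on a neighborhood of the origin.

**(C3)** Every interaction function equals $-\alpha\min\{y_1,y_2\}$ near the origin, for some $\alpha\ge0$ depending on the function.

We begin with some geometry. Let $\mathcal L$ consist of the diagonal, the sides of the square, and all lines through the distinct projections of two vertices of a template. These finitely many lines divide the square into closed two-dimensional *cells*. The vertices of the epigraph of an interaction function $g$ are images of template vertices. Consequently, the domain of $g$ is a union of cells, and $g$ is affine on each of them. For integer $d$, the affine pieces have a common denominator depending only on $\Gamma$.

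Fix a rational $\delta\in(0,1/2]$ so small that every cell meeting $[0,\delta]^2$ contains the origin, and every cell containing a point with $\min\{y_1,y_2\}\le\delta$ meets an axis. Then (C1) gives $g(y)=0$ whenever $\min\{y_1,y_2\}\le\delta$, and the formula in (C3) holds throughout $[0,\delta]^2$.

By (2) and convexity, $g\le0$ on the triangle $y_1+y_2\le1$. Under (C2), the origin is a global minimizer of $g$. In that case $g$ is nonnegative, vanishes on the triangle, and is nondecreasing in each variable.

The Lagrangian of $(\mathbf{MP})$, with row 1 retained, is

$$L(\pi)=\min\Big\{G(y)\ \Big|\ y\in[0,1]^K,\ \sum_ky_k\le R\Big\},\qquad G(y)=\sum_k\bar c_ky_k+\sum_Sg_S(y_S).\tag{7}$$

**Lemma 4.2 (Short Solutions)** *Under (C3), problem (7) has an optimal solution whose coordinates have a short common denominator. This solution has an admissible extension with price $L(\pi)$ and a short image. The length bounds do not depend on $\pi$.*

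PROOF. Let $y^*$ be optimal and $H=\{k\mid y^*_k>\delta\}$, so that $|H|\le R/\delta$. Add the following constraints to (7):

- $y_k\le\delta$ for $k\notin H$;
- $y_k\le y_l$ for $k,l\notin H$ with $y^*_k\le y^*_l$;
- for each block $S$ meeting $H$, $y_S$ lies in a fixed cell that contains $y^*_S$ and on which $g_S$ is affine.

The function $G$ is affine on the resulting polytope, so one of its vertices $y$ is optimal.

Group the columns outside $H$ by their values in $y$. Call a value $v$ *pinned* if $v\in\{0,\delta\}$, or if $(v,y_l)$ or $(y_l,v)$, for some $l\in H$, lies on a line of $\mathcal L$ whose equation involves $v$. There are $O(R)$ pinned values. If two groups had unpinned values, we could shift them slightly in opposite directions, either way, while preserving $\sum_ky_k$ and all constraints. This is impossible at a vertex, so there are $O(R)$ groups.

Substitute one variable per group into the tight constraints. The resulting system has a unique solution, $O(R)$ unknowns, and coefficients of length $O(n+\log R)$. Cramer's rule gives a short common denominator.

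Finally, choose optimal modes and, for each block, an optimal vertex of $\{x\mid(y_S,x)\in P_S\}$. This multiplies the common denominator by a constant. The image is a sum of $2^{O(n)}$ short terms with that denominator, and is short. □

Under (C3), $L$ is therefore the minimum of finitely many linear functions with short coefficient vectors. By separation, the image of any admissible point satisfying row 1 is componentwise at least a convex combination of these vectors. It follows that $z_{LP}$ is short or infinite.

**Lemma 4.3 (Upper Bounds)** *Under (C1), $(\mathbf{MP})$ is solvable in polynomial time given an oracle for (PSP) with $T=\emptyset$. Under (C2), $\mathrm{LP}(\Gamma)\in\mathrm P^{\#\mathrm P}$. Under (C3), $\mathrm{LP}(\Gamma)\in\mathrm{PSPACE}$.*

PROOF. Assume (C1). Let $V$ consist of the $\lfloor R/\delta\rfloor+1$ columns with the smallest $\bar c_k$, or all columns if there are fewer. Choose an optimal solution of (7) with the least total mass outside $V$.

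If $y_k>0$ for some $k\notin V$, then some $l\in V$ has $y_l<\delta$. Move a small amount from $k$ to $l$. The blocks containing $l$ still contribute zero, those containing $k$ do not increase, and the linear cost does not increase. This contradicts the choice of $y$.

Thus (7) reduces to an explicit LP on $V$, whose vertex solutions have short images. Lemma 3.3 applies with $z^*=z_{LP}$. The other two statements are proved in Appendix A. □

**Lemma 4.4 (Counting)** *If (C2) holds and (C1) fails, then $\mathrm{LP}(\Gamma)$ is #P-hard under Turing reductions on a transparent family.*

PROOF. Take $g$ violating (C1), with integer $d$. Its zero set is a rational convex polygon containing the triangle $y_1+y_2\le1$. If it contained points $(1,t)$ and $(t',1)$ with $t,t'>0$, it would contain a neighborhood of both axes. After exchanging the positions if necessary, it therefore meets $y_1=1$ only at $(1,0)$. Its non-horizontal edge at this vertex gives rationals $\sigma,s_0>0$ such that

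$$g(y)=0\ \Rightarrow\ y_2\le\sigma(1-y_1),\qquad g(1-s,\sigma s)=0\quad\text{for }0\le s\le s_0.$$

Consider a formula in disjunctive normal form with $p$ variables and $N$ satisfying assignments. Computing $N$ is #P-hard (Valiant, 1979). Create a column $h$, one column $k$ for each satisfying assignment, and blocks $(h,k)$ with cost vector $d$. All columns have cost zero. For $s=s_02^{-p}$ and an integer $N'$, impose

$$\sum_ky_k\le2,\qquad y_h\ge1-s,\qquad\sum_{k\ne h}y_k\ge N'\sigma s.$$

A solution of cost zero has $y_k\le\sigma s$ for every $k\ne h$, so it requires $N\ge N'$. Conversely, if $N\ge N'$, take $y_h=1-s$ and all other $y_k=\sigma s$. This is feasible because $N\sigma s\le\sigma s_0\le1$. Binary search on $N'$ now determines $N$.

With $K_0=\{h\}$, all missing columns are twins. A satisfying assignment outside a given list can be found in polynomial time by examining the terms of the formula. Hence the family is transparent. □

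The remaining reductions pass through minimum cuts. A *layered network* is an undirected graph of bounded degree whose vertices, neighbor lists, levels and edge weights are described by circuits. The levels $t(v)\ge0$ are integers written in binary, and adjacent levels differ by at most one. The weights $w_{uv}>0$ come from a given list of rationals of constant length. Two terminals lie on level zero. For a parameter $\xi$, the capacity of edge $uv$ is

$$w_{uv}\,\xi^{\max\{t(u),t(v)\}}.$$

Capacities may thus have exponentially many digits.

Near the origin, every interaction function is positively homogeneous. We say that it *breaks at* $\rho>0$ if its linear pieces on the two sides of the ray $y_2=\rho y_1$ differ.

**Lemma 4.5 (Simulation of Cuts)** *Suppose that an interaction function breaks at $\rho\le1$, and let $\xi=\rho^j$ for a fixed integer $j\ge2$. From a layered network with minimum terminal cut $C^*$, one can construct in polynomial time an instance of $(\mathbf{MP})$ and a rational $\zeta>0$ with $z_{LP}=\zeta C^*$. These instances form a transparent family.*

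PROOF. By convexity, $g$ is at least the maximum of its two linear pieces adjacent to the ray. After scaling $d$, there is therefore a rational linear function $\ell$ such that

$$p(y):=g(y)+\ell(y)\ge|y_2-\rho y_1|\qquad\text{on }[0,1]^2.\tag{8}$$

For some rational $\nu\in(0,1]$, equality holds whenever $y\in(0,\delta]^2$ and $y_2/(\rho y_1)\in[1/(1+\nu),1+\nu]$.

Give vertex $v$ the *height* $j\,t(v)$. Subdivide each edge between consecutive levels into $j$ links along which the height increases by one. Subdivide each edge within a level into two links through a vertex one unit higher. Every link inherits the capacity of its edge, so the minimum cut is unchanged.

All vertices become columns, named by $n$ bits. Consider a link of capacity $C$ from column $k$ at height $i-1$ to column $l$ at height $i$. Add the objective term

$$\lambda\,p(y_k,y_l),\qquad\lambda=C\rho^{-i}.$$

It is realized by a block $(k,l)$ with cost vector $\lambda d$ and by adding $\lambda\ell$ to the column costs. Each $\lambda$ equals an edge weight times $\rho^e$ with $|e|\le j$. Hence the multipliers come from a constant-length list of short rationals.

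Put $\eta=\delta2^{-n-1}$, and write $y_k=\eta\rho^iu_k$ for a column at height $i$. Set $R=1$, and use ordinary rows to fix $u=1$ at one terminal and $u=1+\nu$ at the other. By (8), the objective is at least

$$\eta\sum_{\text{links }kl}C_{kl}\,|u_k-u_l|\ \ge\ \eta\nu C^*.$$

The last inequality follows by integrating the capacities of the cuts $\{k\mid u_k>s\}$ over $1<s<1+\nu$. Conversely, assign the values $1$ and $1+\nu$ to the two sides of a minimum cut. Then $\sum_ky_k\le\delta$, and (8) is tight on every link. Thus $z_{LP}=\eta\nu C^*$.

Finally, apply Lemma 4.1 with the terminals as $K_0$, building the stars from the same terms $\lambda p$. These terms are nonnegative and vanish at zero, so the optimum is unchanged. Clearing denominators scales it by a known positive integer. □

**Lemma 4.6 (Simulation of Exponential Time)** *Fix a rational $\rho\in(0,1)$ and a language in EXPTIME. For a suitable constant $j\ge2$, the language reduces in polynomial time to deciding whether a layered network with $\xi=\rho^j$ has a terminal cut of capacity at most a given rational.*

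PROOF. View a one-tape machine for the language as a cellular automaton with alphabet $\Sigma$ and rule $\psi:\Sigma^3\to\Sigma$. It runs for $t^*$ steps on a cyclic tape of $W\ge3$ cells, where both numbers have polynomially many bits. By letting an accepting symbol spread, we may assume that the input is accepted exactly when a fixed triple $w^*$ is centered at cell $0$ at time $t^*-1$.

We describe a cut by labeling its sides $0$ and $1$. For each time $t=0,\dots,t^*$ and cell $i$, level $t$ contains two vertices $o_{t,i}$ and $e_{t,i}$, with intended labels $0$ and $1$. It also contains $|\Sigma|^3$ *carriers*, each carrying a symbol.

At time zero, all carriers of a cell carry its initial symbol, and only the first has intended label $1$. At time $t\ge1$, the carriers are indexed by $w=(w_{-1},w_0,w_1)\in\Sigma^3$. Carrier $w$ carries $\psi(w)$ and has intended label $1$ exactly when $w$ is centered at cell $i$ at time $t-1$. Thus each cell has exactly one carrier with intended label $1$, and it carries the correct symbol.

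*Levels $1,\dots,t^*$.* Join $o_{t,i}$ to $o_{t-1,i}$ and $e_{t,i}$ to $e_{t-1,i}$ with weight one. For $s=-1,0,1$, join carrier $w$ with weight one to every carrier of cell $(t-1,i+s)$ that carries $w_s$. Let $a_w$ be the total number of these edges. Also join carrier $w$ to $e_{t-1,i}$ with weight $a_w$, if $a_w>0$, and to $o_{t-1,i}$ with weight $5$.

Suppose that level $t-1$ is labeled as intended. Let $b_w\in\{0,1,2,3\}$ count the positions in which $w$ agrees with the true triple. The weight cut between carrier $w$ and level $t-1$ is

$$a_w+b_w\quad\text{for label }0,\qquad a_w-b_w+5\quad\text{for label }1.$$

The intended label is cheaper by at least one. The same is true of $o_{t,i}$ and $e_{t,i}$. Under the intended labels, the total weight cut between a cell and the preceding level is

$$\gamma=\sum_w(a_w+b_w)-1=3|\Sigma|^5+3|\Sigma|^2-1,$$

which does not depend on the computation.

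*Level $t^*+1$.* For each cell $i$, add a vertex joined to both $o_{t^*,i}$ and $e_{t^*,i}$ with weight $\gamma/(1-\xi)$. Add one test vertex, joined with unit weights to $e_{t^*,0}$ and to carrier $w^*$ of cell $(t^*,0)$. Put

$$\theta=W\gamma\Big(\sum_{t=1}^{t^*}\xi^t+\frac{\xi^{t^*+1}}{1-\xi}\Big)=\frac{W\gamma\,\xi}{1-\xi}.$$

This number has polynomial length.

*Level $0$.* Connect the vertices $o_{0,i}$ by a path, and likewise the vertices $e_{0,i}$. Join each carrier of cell $i$ to whichever of $o_{0,i},e_{0,i}$ has its intended label. All these edges have weight $\theta+2$. The terminals are $o_{0,0}$ and $e_{0,0}$.

The intended labeling, completed optimally on the last level, has capacity $\theta$ if the input is accepted and $\theta+\xi^{t^*+1}$ otherwise. We show that it is a minimum cut.

For $\xi\le1/2$, the edges from any vertex to the next level have total weight at most a constant $c$ depending only on $\Sigma$. Choose $j$ so that $\xi\le1/2$ and $c\xi<1$. A minimum cut uses no edge within level zero, so that level is labeled as intended. Suppose that the first incorrect label occurs on level $t\le t^*$. There are no edges within this level. Correcting that label saves at least $\xi^t$ toward level $t-1$ and costs at most $c\xi^{t+1}<\xi^t$ toward level $t+1$, a contradiction. □

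**Theorem 4.2 (Classification)** *Let $\Gamma$ be a finite set of templates of arity two.*

*(i) If (C1) holds, then $(\mathbf{MP})$ is solvable in polynomial time given an oracle for (PSP) with $T=\emptyset$.*

*(ii) If (C2) holds and (C1) fails, then $\mathrm{LP}(\Gamma)$ is equivalent to #P under polynomial-time Turing reductions.*

*(iii) If (C3) holds and (C2) fails, then $\mathrm{LP}(\Gamma)$ is PSPACE-complete.*

*(iv) If (C3) fails, then $\mathrm{LP}(\Gamma)$ is EXPTIME-complete.*

*In cases (ii)–(iv), hardness holds on transparent families.*

PROOF. Lemmas 4.3 and 4.4 give (i), (ii), and membership in (iii). Membership in (iv) follows by writing out the LP and solving it.

In case (iii), some interaction function has $\alpha>0$ and therefore breaks at $\rho=1$. Take a deterministic polynomial-space machine with a unique accepting configuration, which is halting and differs from the initial one. Join each configuration to its successor by a unit edge, and put all vertices on level zero. This graph has bounded degree. Since each configuration has at most one successor, the initial and accepting configurations are connected exactly when the input is accepted. With these as terminals, Lemma 4.5 gives $z_{LP}\le0$ exactly when the input is not accepted. PSPACE is closed under complementation, which proves (iii).

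An interaction function with no break other than $\rho=1$ is, near the origin, linear on each side of the diagonal and zero on the axes. It then has the form in (C3). In case (iv), some function therefore breaks at $\rho\ne1$. By exchanging the two positions, we may assume $\rho<1$. Lemmas 4.5 and 4.6 complete the proof. □

**4.3 Application to Routing and Quadratic Set Covering.** The time-constrained routing problem of Muter et al. (2018) has one mode for each permitted day of a tour and no blocks. Its value of $R$ is the number of days. It belongs to case (i).

For QSC with nonnegative costs, row 1 may be added with $R$ equal to the number of items. Indeed, some optimal cover, fractional or integral, is minimal, and every positive column of a minimal cover lies in a tight covering row. The interaction functions of (1) are nonnegative multiples of $(y_1+y_2-1)^+$, so we are in case (ii). Example 2.1, with the $N$ sets indexed by satisfying assignments as in Lemma 4.4, shows that two covering rows already give #P-hardness.

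Theorem 3.1 nevertheless applies to this problem. Suppose, for instance, that the columns are paths in an acyclic network, that their costs and row coefficients are additive over arcs, and that the cross costs are sums of nonnegative costs on pairs of arcs. Then $\mu_k(T)$ is a path length, and (PSP) is solved by ranking shortest paths (Lawler, 1972). An LP-strength bound is then computable in polynomial time without any oracle.

When coefficients of either sign are allowed, template (1) also produces $-\min\{y_1,y_2\}$ and belongs to case (iii). The template

$$0\le x\le y_1,\qquad x\le2y_2,\qquad y_1+y_2\le1,\qquad D=\mathbb R,$$

breaks at $\rho=1/2$ and belongs to case (iv). It is also non-rewarding, because its two columns cannot both be selected. On the instances constructed above for this template, the LP provably has no polynomial-time algorithm, while an LP-strength bound is computable in polynomial time.

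**5. Conclusions.** For the CDR-problems considered here, solving the LP and obtaining its strength for branch-and-price are different tasks. With pairwise linking, the complexity of the first is determined by the interaction functions near the axes. For any fixed arity, the second is determined by their sign at the all-ones point. Pricing along a chain of selected columns accomplishes the second task for every non-rewarding set of templates.

Our guarantee relies on the ellipsoid method, and we have not tested the algorithm computationally. The classification of the LP for arity three or more remains open. Linking constraints shared by unboundedly many minimal variable sets, as in multi-stage cutting stock, lie outside our model.

**Appendix A.** We complete the proof of Lemma 4.3, using two published results.

(a) A convex function on an explicit full-dimensional rational polytope, given by an evaluation oracle and a bound on its absolute value, can be minimized to additive error $2^{-p}$ in time polynomial in $p$ and the input length (Grötschel et al., 1988, Section 4.3).

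(b) Bipartite perfect matching has uniform circuits of quasi-polynomial size and depth $O(\log^2N)$ on $N$ vertices (Fenner et al., 2016). Consequently, the maximum size of a bipartite matching is computable in polylogarithmic space.

By separation, $z_{LP}\le\theta$ holds exactly when

$$\max_{\pi\in[0,1]^{1+m}}\big(L(\pi)-\pi^\top b^\theta\big)=0.\tag{9}$$

By Lemma 4.2, this maximum and some maximizer are short. The objective is concave. Hence (a) reduces the test (9) in polynomial time to evaluating $L(\pi)$. In what follows, polynomial bounds also count the length of $\pi$.

Fix the values $y_H$ on a set $H$ of $O(R)$ columns. For $k\notin H$, let $\varphi_k(y_k)$ be $\bar c_ky_k$ plus the terms of $G$ for blocks joining $k$ to $H$. This function is convex, with $\varphi_k(0)=0$. The breakpoints of all these functions lie in a common list $0=v_0<v_1<\cdots$ of $O(R)$ numbers determined by $y_H$ and $\mathcal L$. Let $\sigma_{ki}$, possibly $+\infty$, be the slope on $(v_{i-1},v_i)$. These slopes are computable in polynomial time, and the finite ones have a common denominator of polynomial length.

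*Evaluation under (C2).* Let $\Psi_H(y_H)$ be the minimum in (7) with $y_H$ fixed and $y_k\le1/2$ outside $H$. This function is convex. Its domain is the explicit full-dimensional polytope defined by the bounds, row 1, and the blocks inside $H$, since all other columns can be set to zero. Its absolute value there has a bound of polynomial length.

Blocks disjoint from $H$ contribute zero. Evaluating $\Psi_H$ is thus a continuous knapsack problem. Its optimum fills the pieces of negative slope in increasing order of slope, until the remaining capacity of row 1 or the pieces are exhausted. Pieces of the last slope used are filled in equal proportions.

A #P oracle computes the total length and cost of all pieces below a given slope. Binary search therefore finds the last slope, the proportion, and the optimal value. From these data, each optimal coordinate is computable in polynomial time. The fewer than $4R$ coordinates exceeding $1/4$ can be listed by searching over prefixes of column names.

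Start from $y=0$. Repeatedly set $H=\{k\mid y_k>1/4\}$, minimize $\Psi_H$ to error $2^{-p}$ by (a), and replace $y$ by the resulting solution. If $y^*$ is optimal for (7), then $\frac23y+\frac13y^*$ is at most $1/2$ outside $H$. By convexity, the new solution $y'$ satisfies

$$G(y')-L(\pi)\le\tfrac23\big(G(y)-L(\pi)\big)+2^{-p}.$$

After polynomially many iterations, the error is at most $2^{2-p}$. Since $L(\pi)$ has polynomial length, rational reconstruction recovers it exactly for a polynomially bounded $p$.

*Evaluation under (C3).* By Lemma 4.2, it suffices to enumerate all $H$ with $|H|\le R/\delta$ and all short feasible $y_H$, and to minimize over $y_k\in[0,\delta]$ outside $H$. Truncate the list of breakpoints at $\delta$, and dualize row 1 with a multiplier $\lambda\ge0$. Apart from explicit terms, we must minimize

$$\sum_{k\notin H}\big(\varphi_k(y_k)+\lambda y_k\big)-\sum_{S\cap H=\emptyset}\alpha_S\min_{k\in S}y_k.$$

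We use the level-set decomposition, as in Hochbaum (2001). The minimum equals

$$\sum_i(v_i-v_{i-1})\min_{Z\subseteq K\setminus H}\Phi_i(Z),\qquad\Phi_i(Z)=\sum_{k\in Z}(\sigma_{ki}+\lambda)-\sum_{S\subseteq Z}\alpha_S.\tag{10}$$

Integration over the sets $\{k\mid y_k>t\}$ shows that (10) is a lower bound. For the converse, let $Z_i$ be the smallest minimizer of $\Phi_i$. Submodularity and $\sigma_{k,i+1}\ge\sigma_{ki}$ give

$$\Phi_{i+1}(Z_i\cap Z_{i+1})+\Phi_i(Z_i\cup Z_{i+1})\le\Phi_{i+1}(Z_{i+1})+\Phi_i(Z_i).$$

Hence $Z_{i+1}\subseteq Z_i$, and these sets are the level sets of a vector attaining (10).

As a function of $\lambda$, the dual objective is concave and piecewise linear with coefficients of polynomial length. It has a maximizer of polynomial length, so we can enumerate $\lambda$ as well.

It remains to minimize $\Phi_i$. Scale its weights $w_k=\sigma_{ki}+\lambda$ and $\alpha_S$ to integers, and replace each infinite weight by an integer exceeding $\sum_S\alpha_S$. Here and below, only columns and blocks disjoint from $H$ are considered. Form a bipartite graph with $w_k^+$ copies of each column and $\alpha_S$ copies of each block. Join the copies of $k$ and $S$ whenever $k\in S$. By König's theorem, its maximum matching has size

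$$\min_Z\Big(\sum_{k\in Z}w_k^++\sum_{S\not\subseteq Z}\alpha_S\Big)=\min_Z\Phi_i(Z)-\sum_k\min\{w_k,0\}+\sum_S\alpha_S.$$

The vertices of this graph have names of polynomial length, and adjacency is decidable in polynomial time. By (b), the matching size is computable in polynomial space. The remaining sums and enumerations also use polynomial space. □
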